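# CONSTRAINED MAXIMUM LIKELIHOOD IN A COSINE BASIS: HOW MANY SAMPLES IS A CONSTRAINT WORTH?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Wets estimate a density by maximizing the likelihood over cosine polynomials, subject to nonnegativity and shape constraints. We find the number $\nu$ of iid samples that this estimator needs on $[0,1]^d$, when the total degree $q$ is fixed, $d\to\infty$, and the true density is feasible. Let the constraints prescribe alternating signs for the mixed partial derivatives of order at most $s$, so that $s=0$ is nonnegativity and $s=1$ adds monotonicity. For $s\le q-2$, the estimator is uniformly $L^1$-consistent if and only if $\nu/d^{\,q-1-s}\to\infty$. For $s\ge q-1$ the condition is $\nu/\ln d\to\infty$. For every $s\ge1$, a screened version of the estimator needs only $\nu/\ln d\to\infty$. Finally, let $q\ge3$ and impose nonnegativity only at $J$ random points, $d^{4q}\le J\le e^d$. Then consistency holds when $\nu\gg d^q/\ln J$, and fails when $\nu$ is asymptotically a constant multiple of $d^q/\ln J$.

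**Key Words:** constrained maximum likelihood estimation, consistency, high dimension, nonnegative polynomials, shape constraints, semi-infinite programming.

&nbsp;

Dong and Wets [5] treat density estimation as an optimization problem whose constraints carry whatever is known about the density. They argue that such knowledge matters most when samples are scarce, which is the usual state of affairs for multivariate data. Their numerical example expands the density in a cosine basis. With twenty univariate observations and nonnegativity as the only constraint, they obtain their best results at degree 3. Once the density is required to be nonincreasing, degree 5 does better. They suggest that more information supports a richer basis, and leave the relationship for later study.

Consistency theorems for a fixed model can't describe this trade, since they hold with or without the extra constraint. One can, however, keep the degree $q$ fixed and let the dimension $d$ grow. The model then has on the order of $d^q$ coefficients, and the question becomes precise: *by how much does each constraint reduce the number of samples that the estimator needs?*

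It turns out that nonnegativity saves exactly one factor of $d$, and monotonicity saves exactly one more. So does each further order of monotonicity, until only $\ln d$ samples are needed. Thus each order of shape information pays for one more degree in the basis. There are two reservations. The estimator can fall far short of what the constraints make possible, and the saving is largely lost when nonnegativity is checked at polynomially many random points.

The estimator is defined in §1, the results are outlined in §2, and earlier work is reviewed in §3. The tools are assembled in §4 and §5. Sufficiency is proved in §6 and necessity in §7. Section 8 deals with the discretized problem. An appendix contains the construction on which the upper bounds rest.

## 1. The argmin estimator

Let $\Xi=[0,1]^d$ and $q\ge1$. Let $H_q$ be the span of the functions $\prod_j\cos(k_j\pi\xi_j)$ with $k_1+\dots+k_d\le q$. Equivalently, $H_q$ consists of the polynomials of degree at most $q$ in the variables
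$$x_j=\cos(\pi\xi_j)\in[-1,1],$$
and we pass freely between $\xi$ and $x$. Integrals, and the norms $|\cdot|_p$, always refer to Lebesgue measure in $\xi$.

For $I\subset\{1,\dots,d\}$, write $x_I=\prod_{j\in I}x_j$ and $\partial_I=\prod_{j\in I}\partial/\partial x_j$. For an integer $s\ge0$, set
$$K_q^s=\{h\in H_q\mid \partial_Ih\ge0\text{ on }[-1,1]^d\text{ whenever }|I|\le s\},\qquad S_q^s=\Big\{h\in K_q^s\ \Big|\ \int h=1\Big\}.$$
In the original variables, the constraints read $(-1)^{|I|}\partial^{|I|}h/\partial\xi_I\ge0$. The empty set $I$ is included.

**Example 1.1.** *Nonnegativity.* The set $S_q^0$ consists of all the densities in $H_q$. For $d=1$, it's the feasible set of problem (UE) in [5, §8], after rescaling the interval.

**Example 1.2.** *Monotonicity.* The densities in $S_q^1$ are those that are nonincreasing in each $\xi_j$. For $d=1$, this gives problem (CE) in [5, §8].

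**Example 1.3.** *Higher orders.* The densities in $S_q^2$ are also supermodular. For $s\ge q$, one gets all the sign conditions satisfied by scale mixtures of uniform densities, cf. [10].

Let $\xi^1,\dots,\xi^\nu$ be iid with density $h^0\in S_q^s$, and let $E^\nu f=\nu^{-1}\sum_if(\xi^i)$. The argmin estimator is
$$\hat h^\nu\in\operatorname{argmin}\{-E^\nu\ln h\mid h\in S_q^s\}.\tag{1.1}$$
The feasible set is convex, compact and contains the constant 1. Hence solutions exist, and they are positive at the sample points. Our results hold for any measurable choice of solution.

Differentiating the objective along $(\hat h^\nu+tg)/(1+t\int g)$ at $t=0$ gives the optimality condition
$$E^\nu(g/\hat h^\nu)\le\int g,\qquad\forall g\in K_q^s.\tag{1.2}$$

## 2. The critical sample size

Fix $q$ and $s$, and let $d\to\infty$ with $\nu=\nu(d)$. An estimator $\tilde h$ is *uniformly consistent* if $\sup_{h^0\in S_q^s}E|\tilde h-h^0|_1\to0$. Put
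$$N=N(d,q,s)=\begin{cases}d^{\,q-1-s}&\text{if }s\le q-2,\\ \ln(2d)&\text{if }s\ge q-1.\end{cases}\tag{2.1}$$
The main result, corollary 7.5, says that *the argmin estimator is uniformly consistent if and only if $\nu/N\to\infty$*. Observe that $N(d,q+1,s+1)=N(d,q,s)$.

For sufficiency, one has to show that a feasible density can't follow the noise once $\nu\gg N$. We use nonnegativity by integrating the density against a nonnegative weight built from the sample. Shape constraints are then removed one order at a time, by differentiation.

For necessity, we construct a feasible density that does follow the noise when $\nu=O(N)$. That isn't enough by itself, because an estimator can overfit and still be close to the truth in $L^1$. So we exhibit a density of one variable near which no solution of (1.1) can overfit. The estimator must move away from that density in order to collect the available gain in likelihood.

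## 3. Relation to the literature

The framework of [5] was extended by Royset and Wets [15], who allow very general constraints in a fixed dimension. The theory of sieves [19] bounds the error in terms of entropy. Applied through the dimension of $H_q$, it calls for at least on the order of $d^q$ samples, whatever the constraints. Likelihood methods for multivariate trigonometric densities that are squared moduli are developed in [8]. Monotone densities in a fixed dimension are studied in [1], and scale mixtures of uniform densities in [10].

Birgé and Massart [2] showed that minimum contrast estimators can be suboptimal. Chatterjee [4] described least squares under a convex constraint by means of localized Gaussian widths. Kim, Kur and Guntuboyina [10] gave an analogue for maximum likelihood over convex classes, and suboptimality in multivariate convex regression is proved in [12]. To apply general results of this kind, one needs estimates of the relevant widths. We know of no earlier determination of the critical sample size for (1.1).

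The closest geometric result is due to Blekherman [3]. He showed that the normalized nonnegative forms of a fixed even degree on the sphere fill a body whose volume radius is at least of order $d^{-1/2}$. This points to the exponent $q-1$, but volume estimates don't bound widths from above, and that is what consistency requires. Bounded polynomials of low degree can be learned from $O(\ln d)$ examples [6, 7]. Theorem 6.3 is an elementary analogue for monotone densities.

Several devices are borrowed. The first step of lemma 6.1 is van de Geer's inequality for convex classes [16]. The quadratic case of proposition 5.2 uses Krivine's rounding [11]. Riesz products, and union bounds for the suprema of random polynomials, are classical [9].

## 4. Cosine polynomials: a primer

Throughout, $C$ and $c$ are positive constants that depend only on $q$. Under Lebesgue measure the $x_j$ are independent and symmetric, with $\int x_j^2=1/2$ and $\int|x_j|=2/\pi$.

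By Weissler's theorem [18], multiplying the $k$th Fourier coefficient by $3^{-|k|/2}$ is a contraction from $L^2$ to $L^4$ of the circle. Tensorization gives $|h|_4\le3^{q/2}|h|_2$ on $H_q$. By Hölder's inequality,
$$|h|_2\le C|h|_1,\qquad\forall h\in H_q.\tag{4.1}$$
In particular, $|h|_2\le C$ on $S_q^0$.

Let $h^\circ$ be the sum of the terms of $h$ that are multiples of some $x_I$ with $|I|=q$. Each such $x_I$ is orthogonal to all the other monomials of degree at most $q$. So $h\mapsto h-h^\circ$ is an orthogonal projection, and its range has dimension at most $Cd^{q-1}$.

Let $\zeta^1,\dots,\zeta^\nu$ be iid uniform on $\Xi$, and let $\varepsilon_1,\dots,\varepsilon_\nu$ be independent random signs. The *Rademacher average* of a class $\mathcal F$ is
$$R(\mathcal F)=E\sup_{f\in\mathcal F}\Big|\frac1\nu\sum_i\varepsilon_if(\zeta^i)\Big|.$$
Three standard facts will be used [13, chapters 4 and 6]. The first two hold for any distribution of the points.

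- *Symmetrization.* The expected supremum of the centered empirical means is at most twice the Rademacher average.
- *Contraction.* Applying to the $i$th value a $\Lambda$-lipschitzian function that vanishes at 0 multiplies the average over the signs by at most $2\Lambda$.
- *Subspaces.* For the unit ball of a $D$-dimensional subspace of $L^2$, one has $R\le\sqrt{D/\nu}$. If the points have a density bounded by $\Lambda$, the bound is $\sqrt{\Lambda D/\nu}$.

Let $E_jh$ denote the average of $h$ over $\xi_j$.

**Lemma 4.1.** *For $h\in S_q^1$, let $a_j=\int\partial_jh$ and $m_j=\int x_jh$. Then*
$$\sum_ja_j\le C,\qquad ca_j\le m_j\le a_j,\qquad|h-E_jh|_2\le Ca_j.$$

**Proof.** Averaging $\partial_jh$ over the other variables gives a nonnegative polynomial $\pi_j(x_j)$ of degree less than $q$. Since all norms on such polynomials are equivalent, the quantities $\max\pi_j$, $\int(1+x_j)\pi_j$ and $\int(1-x_j^2)\pi_j$ are comparable to $a_j$. Integration by parts in $\xi_j$ gives $m_j=\int(1-x_j^2)\pi_j$, and the second assertion follows.

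With $\mathbf 1=(1,\dots,1)$, consider the polynomial $\phi(t)=\int h((1-t)x-t\mathbf 1)\,d\xi$. By monotonicity, $0\le\phi\le1$ on $[0,1]$. Hence
$$\sum_j\int(1+x_j)\pi_j=-\phi'(0)\le C,$$
which gives the first assertion.

Finally, equivalence of norms in the variable $x_j$ and (4.1) give $|h-E_jh|_2\le C|\partial_jh|_2\le Ca_j$. $\square$

## 5. Rademacher averages

The following lemma is proved in the Appendix.

**Lemma 5.1** (reweighting). *Let $q\ge3$ and $0<\lambda\le\min(d,\nu)$. There is a number $\alpha\ge c(\lambda/\nu d^q)^{1/2}$ with the following property. One can construct from the $(\zeta^i,\varepsilon_i)$ a random variable $Z$ and nonnegative functions $w_+,w_-$ on $\Xi$, with $EZ\le C$ and $E|w_\pm|_2^2\le e^\lambda$, such that*
$$\Big|\int hw_\pm\mp\alpha\sum_i\varepsilon_ih^\circ(\zeta^i)\Big|\le Z|h|_2,\qquad\forall h\in H_q.$$

**Proposition 5.2.** *If $\nu\ge N(d,q,0)$, then $R(S_q^0)\le C\big(N(d,q,0)/\nu\big)^{1/2}$.*

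**Proof.** For $q=1$, a feasible density is $1+\sum_jc_jx_j$ with $\sum_j|c_j|\le1$. The bound then follows from Hoeffding's inequality.

For $q\ge2$, the functions $h-h^\circ$ contribute at most $C(d^{q-1}/\nu)^{1/2}$, by the bound for subspaces. There remains $h^\circ$.

If $q\ge3$, apply lemma 5.1 with $\lambda=d$. Since $\int hw_\pm\ge0$, it gives $\alpha|\sum_i\varepsilon_ih^\circ(\zeta^i)|\le CZ$. Moreover, $1/(\alpha\nu)\le C(d^{q-1}/\nu)^{1/2}$.

If $q=2$, write $h^\circ=\langle U,xx^\top\rangle$, with $U$ symmetric and zero on the diagonal. Let $M$ be another such matrix, with operator norm $\|M\|\le\sinh^{-1}1$. The $k$th entrywise power of $M$ is a principal submatrix of $M^{\otimes k}$, so $\|(\sin M_{jl})\|\le\sinh\|M\|\le1$. Hence there is a gaussian vector $\gamma$ with unit variances and covariances $\sin M_{jl}$.

Set $X_j=|x_j|\operatorname{sign}\gamma_j$, with $\xi$ uniform and independent of $\gamma$. Each $X_j$ is distributed as $x_j$, and $EX_jX_l=(2/\pi)^3M_{jl}$ for $j\ne l$. Since $h-h^\circ$ is a sum of functions of one variable,
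$$0\le Eh(X)=1+(2/\pi)^3\langle U,M\rangle.$$
By scaling, $|\langle U,M\rangle|\le C\|M\|$ for all symmetric $M$ with zero diagonal.

Removing the diagonal at most doubles the norm of a matrix. Consequently, $|\sum_i\varepsilon_ih^\circ(\zeta^i)|\le C\|\sum_i\varepsilon_ix^i(x^i)^\top\|$, where $x^i=x(\zeta^i)$. Bernstein's inequality and a net of the sphere bound the expectation of this norm by $C(\sqrt{\nu d}+d)$, as in [17, §4.6]. $\square$

**Proposition 5.3.** *For all $s\ge0$ and $\nu\ge N$, one has $R(S_q^s)\le C(N/\nu)^{1/4}$.*

**Proof.** It suffices to show that, for $s\ge1$,
$$R(S_q^s)\le CR(S_{q-1}^{s-1})+C(\ln(2d)/\nu)^{1/4}.\tag{5.1}$$
Indeed, $N\ge\ln(2d)$, and iterating (5.1) leads either to proposition 5.2 or to the class $\{1\}$ of degree 0.

Fix distinct nodes $t_1,\dots,t_q\in[-1,1]$. Let $\omega_1,\dots,\omega_q$ be the antiderivatives of their Lagrange polynomials, normalized by $\int\omega_l(x_j)=0$. For $h\in S_q^s$, let $h_j=E_{j+1}\cdots E_dh$, and let $g_{jl}$ be $\partial_jh_j$ with $x_j$ frozen at $t_l$. Then
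$$h-1=\sum_j(h_j-E_jh_j)=\sum_{j,l}\omega_l(x_j)\,g_{jl}.$$
Here $g_{jl}\in K_{q-1}^{s-1}$, and $\int g_{jl}=\pi_j(t_l)\le Ca_j$ in the notation of lemma 4.1. Since $\sum_ja_j\le C$,
$$R(S_q^s)\le\nu^{-1/2}+C\,E\max_{j,l}\ \sup_{g\in S_{q-1}^{s-1}}\Big|\frac1\nu\sum_i\varepsilon_i\,\omega_l(x_j^i)\,g(\zeta^i)\Big|.$$

For $M>0$, split $g$ as $\min(g,M)+(g-M)_+$. For the first part, condition on the $\zeta^i$. By contraction, the mean of each of the $qd$ suprema is at most $C$ times the conditional Rademacher average of $S_{q-1}^{s-1}$. Changing one sign changes a supremum by at most $CM/\nu$. By the bounded differences inequality, taking the maximum over $j,l$ therefore adds at most $CM(\ln(2d)/\nu)^{1/2}$.

The second part is bounded, for all $j$ and $l$, by $C\sup_g\nu^{-1}\sum_i(g(\zeta^i)-M)_+$. We have $\int(g-M)_+\le|g|_2^2/M\le C/M$. By symmetrization and contraction, the expectation of this supremum is at most $C/M+CR(S_{q-1}^{s-1})$.

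Taking $M=(\nu/\ln(2d))^{1/4}$ proves (5.1). $\square$

## 6. Consistency

In view of §8, the next lemma allows the feasible functions to take negative values. As in [5], the objective is $+\infty$ at a function that isn't positive at all the sample points.

**Lemma 6.1.** *Let $S\subset H_q$ be a compact convex set that contains the true density $h^0$. Suppose that $\int h=1$ and $\int h_-\le\delta\le1$ for all $h\in S$. If $\hat h$ minimizes $-E^\nu\ln h$ over $S$, then*
$$E|\hat h-h^0|_1^2\le C\big(\delta+R(S)^{1/2}\big).$$

**Proof.** Let $\psi_h=2h^0/(h_++h^0)$. Optimality gives $E^\nu(h^0/\hat h)\le1$. Since $2u/(1+u)\le(1+u)/2$ for $u\ge0$, it follows that $E^\nu\psi_{\hat h}\le1$. On the other hand,
$$\int\psi_hh^0=1-\frac12\int h_-+\frac12\int\frac{(h_+-h^0)^2}{h_++h^0}.$$
The Cauchy–Schwarz inequality then yields
$$|\hat h-h^0|_1^2\le C\delta+C\sup_{h\in S}\Big(\int\psi_hh^0-E^\nu\psi_h\Big).$$

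Let $M\ge1$ and $V=\{h^0\ge1/M\}$. The complement of $V$ contributes at most $2/M$ to the supremum. On $V$, the function $2-\psi_h$ is a 2-lipschitzian function of $h/h^0$ that vanishes at 0. Thus the expected supremum is at most
$$\frac2M+C\,E\sup_{h\in S}\Big|\frac1\nu\sum_i\varepsilon_i\frac{1_V(\xi^i)}{h^0(\xi^i)}h(\xi^i)\Big|.$$

Now retain each $\xi^i$, independently, with probability $1_V(\xi^i)/(Mh^0(\xi^i))$. By Jensen's inequality, the last expectation is at most $M$ times the corresponding expectation for the unweighted sum over the retained points. These points have the same law as uniform points $\zeta^i$ retained with probability $1_V(\zeta^i)/M$. By contraction, the expected supremum is therefore at most $2/M+CMR(S)$.

Take $M=R(S)^{-1/2}$. If $R(S)>1$, there is nothing to prove. $\square$

**Theorem 6.2** (consistency). *For all $d,\nu,q\ge1$ and $s\ge0$,*
$$\sup_{h^0\in S_q^s}E|\hat h^\nu-h^0|_1\le C(N/\nu)^{1/16}.$$

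**Proof.** The bound is trivial for $\nu<N$. Otherwise, combine lemma 6.1, with $\delta=0$, and proposition 5.3. $\square$

When $s\ge1$, far fewer samples will do if one first discards most of the coordinates.

**Theorem 6.3** (screening). *Let $s\ge1$. There is an estimator $\tilde h$ such that*
$$\sup_{h^0\in S_q^s}E|\tilde h-h^0|_1\le C\big(\ln(2d)/\nu\big)^{1/(4q+32)}.$$
*Conversely, for $s\ge0$ and $d\ge16$, the worst-case risk on $S_q^s$ of any estimator is at least $c\min\{1,(\ln d/\nu)^{1/2}\}$.*

**Proof.** Let $r=\ln(2d)/\nu$, which we may assume to be at most $1/16$, and let $\epsilon=r^{1/(4q+4)}$. Use the first half of the sample to estimate $m_j=\int x_jh^0$ by the empirical mean $\hat m_j$. Keep the coordinates in $I=\{j\mid\hat m_j>2\epsilon^2\}$. Obtain $\tilde h$ by solving (1.1) in these coordinates alone, with the second half of the sample. If $I$ is empty, set $\tilde h=1$.

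By Hoeffding's inequality, $\max_j|\hat m_j-m_j|\le\epsilon^2$, except on an event of probability at most $2d\,e^{-\nu\epsilon^4/4}\le Cr$. Outside that event, lemma 4.1 gives $|I|\le C\epsilon^{-2}$. It also shows that the marginal density $h_I^0$ satisfies
$$|h^0-h_I^0|_2^2\le\sum_{j\notin I}|h^0-E_jh^0|_2^2\le C\sum_{j\notin I}m_j^2\le C\epsilon^2.$$
This marginal is feasible for the reduced problem. By theorem 6.2, it's estimated with risk at most $C(\epsilon^{-2q}/\nu)^{1/16}\le Cr^{1/32}$. This proves the upper bound.

For the lower bound, use the densities $1+\tau x_j\in S_q^s$, $j=1,\dots,d$, with $\tau^2=\min\{1,\ln d/(2\nu)\}$. Their mutual $L^1$-distances are at least $2\tau/\pi$. Their Kullback–Leibler discrepancies from the uniform density are at most $\tau^2/2$. By Fano's inequality, any rule for identifying $j$ has average error probability at least $1/2$. $\square$

## 7. Inconsistency

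In this section $q\ge2$, and $h^0$ depends on $\xi_1$ only. The coordinates $\xi_j^i$ with $j\ge2$ are then pure noise.

Let $n=\lfloor(d-1)/q\rfloor\ge1$, and choose disjoint sets $B_1,\dots,B_q\subset\{2,\dots,d\}$ of size $n$. With $x^i=x(\xi^i)$, define
$$u_l^i(x)=\frac1n\sum_{j\in B_l}x_jx_j^i,\qquad F(x)=\sum_{i=1}^\nu\prod_{l=1}^qu_l^i(x).$$
The polynomial $F$ is multilinear, belongs to $H_q$, and has integral 0.

**Lemma 7.1** (fitting the noise).

(a) *For fixed $x\in[-1,1]^d$, $|I|=r\le q-2$, $0<\lambda\le n/2$ and $A>0$,*
$$P\big(|n^r\partial_IF(x)|>A\big)\le2\exp\big(C\nu\lambda^2n^{r-q}-\lambda A\big).$$

(b) *If $d\to\infty$ and $\nu/d^q\to0$, then $F(x^1)\to2^{-q}$ in probability.*

**Proof.** The derivative vanishes unless the indices in $I$ lie in $r$ different blocks. In that case, $n^r\partial_IF(x)$ is a sum of $\nu$ iid symmetric variables, each of the form
$$Y=x_I^i\prod_lu_l^i(x),$$
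where $l$ runs over the $q-r\ge2$ blocks that miss $I$.

The factors $u_l=u_l^i(x)$ are independent and bounded by 1, and $P(|u_l|>v)\le2e^{-nv^2/2}$. As there are at least two of them, $|Y|\le\frac12\sum_lu_l^2$. Hence
$$Ee^{\lambda Y}\le1+\lambda^2E\big[Y^2e^{\lambda|Y|}\big]\le1+\lambda^2\prod_lE\big[u_l^2e^{nu_l^2/4}\big]\le1+C\lambda^2n^{r-q}.$$
Markov's inequality gives (a).

For (b), the term $i=1$ of $F(x^1)$ tends to $2^{-q}$ by the law of large numbers. The other terms add up to a centered variable with variance $(\nu-1)(4n)^{-q}$. $\square$

The density at which the estimator will fail is
$$h^*=\gamma^*(1+x_1)^q,$$
where $\gamma^*$ is the normalizing constant. It belongs to $S_q^s$ for every $s$.

**Lemma 7.2** (domination). *Let $h\in S_q^s$ and $|h-h^*|_1\le\tau^q$, with $0<\tau\le1$. Then there exists $f\in K_q^s$ such that $h\le h^*+f$ and $\int f\le C\tau$.*

**Proof.** Let $\bar h(x_1)$ be the first marginal of $h$. Since $|\bar h-h^*|_1\le\tau^q$, the coefficients of $\bar h-h^*$ are at most $C\tau^q$ in absolute value. The coefficient $\gamma$ of $x_1^q$ in $h$ is a constant, and it's the same as in $\bar h$. Hence $|\gamma-\gamma^*|\le C\tau^q$.

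Interpolation at the nodes $t_l=-1+l\tau/q$, $l=1,\dots,q$, gives
$$h=\gamma\prod_l(x_1-t_l)+\sum_lL_l(x_1)\,h(t_l,x_2,\dots,x_d),$$
with Lagrange polynomials that satisfy $|L_l|\le C\tau^{1-q}$. The first term is at most $h^*+C\tau$. Each function $h(t_l,\cdot)$ belongs to $K_q^s$, and its integral is $\bar h(t_l)\le C\tau^q$. So one can take
$$f=C\tau+C\tau^{1-q}\sum_lh(t_l,\cdot).\qquad\square$$

**Lemma 7.3.** *For each $b>0$ there exists $\tau_0>0$ with the following property. Suppose that $|h^0-h^*|_1\le\tau_0$ and $\nu\to\infty$. Then, with probability tending to 1, the inequality $E^\nu(g/h)>1$ holds for all functions $g,h$ such that*

(i) *$g\ge0$ and $h>0$ at every sample point;*

(ii) *$g\ge1+b$ and $h\le(1+\tau_0)h^*$, except at a fraction at most $\tau_0$ of the sample points.*

**Proof.** Let $\phi=\min(1/h^*,M)$, with $M$ so large that $(1+b)\int\phi h^*>1+b/2$. For $g,h$ as described,
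$$E^\nu(g/h)\ge\frac{1+b}{1+\tau_0}\big(E^\nu\phi-M\tau_0\big).$$
By Chebyshev's inequality, $E^\nu\phi\ge\int\phi h^*-2M\tau_0$ with probability tending to 1. It remains to take $\tau_0$ small. $\square$

**Theorem 7.4** (inconsistency). *Let $0\le s\le q-2$ and $L>0$. There exists $c_L>0$, depending only on $q$ and $L$, such that the following holds. Let $d,\nu\to\infty$ with $\nu\le Ld^{\,q-1-s}$. Let $h^0\in S_q^s$ be a function of $\xi_1$ alone with $|h^0-h^*|_1\le c_L$. Then, with probability tending to 1, every solution of (1.1) satisfies*
$$|\hat h^\nu-h^0|_1\ge c_L.$$

**Proof.** Apply lemma 7.1(a) with $\lambda=n/2$. For $r\le s$, its bound is at most $2\exp((CL-A/2)n)$. A multilinear function of the variables in the blocks attains its extreme values at one of $2^{qn}$ vertices, and the number of sets $I$ is polynomial in $n$. Thus, for $A=C(1+L)$ with $C$ large, one has with probability tending to 1
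$$|\partial_IF|\le An^{-|I|}\quad\text{on }[-1,1]^d,\qquad\text{for all }|I|\le s.$$

Let $B=\bigcup_lB_l$ and
$$G=\Big(q+1+\frac1n\sum_{j\in B}x_j\Big)^s.$$
For $I\subset B$ with $|I|\le s$, one has $\partial_IG\ge n^{-|I|}$. For $I\not\subset B$, both $\partial_IG$ and $\partial_IF$ vanish. On the event above, it follows that
$$g=(G+F/A)\Big/\int G\ \in\ S_q^s.$$

Both $\int G$ and $G(x^1)$ tend to $(q+1)^s$, the latter in probability. By lemma 7.1(b),
$$g(x^1)\to1+2b\quad\text{in probability},\qquad b=\frac{2^{-q-1}}{A(q+1)^s}.$$
Since the sample points are exchangeable, the fraction of them at which $g<1+b$ tends to 0 in probability. Let $\tau_0$ correspond to this $b$ in lemma 7.3.

Suppose that $|\hat h^\nu-h^*|_1\le\tau^q$, with $\tau<1$, and let $f$ be given by lemma 7.2. The optimality condition (1.2) yields $E^\nu(f/\hat h^\nu)\le C\tau$. Therefore $f\le\sqrt\tau\,\hat h^\nu$, except at a fraction $C\sqrt\tau$ of the sample points. Wherever this holds,
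$$\hat h^\nu\le h^*/(1-\sqrt\tau).$$
For $\tau$ small enough, lemma 7.3 gives $E^\nu(g/\hat h^\nu)>1$, which contradicts (1.2).

So, with probability tending to 1, all solutions satisfy $|\hat h^\nu-h^*|_1>\tau^q$. Take $c_L=\min(\tau_0,\tau^q/2)$. $\square$

The theorem covers the strictly positive densities $(1-\epsilon)h^*+\epsilon$ for small $\epsilon>0$. So the failure doesn't require the true density to vanish.

**Corollary 7.5** (critical sample size). *Fix $q\ge1$ and $s\ge0$, and let $d\to\infty$. The argmin estimator is uniformly consistent on $S_q^s$ if and only if $\nu/N\to\infty$, with $N$ as in (2.1).*

**Proof.** Sufficiency is theorem 6.2. For necessity, pass to a subsequence on which $\nu\le LN$, and on which $\nu$ is either bounded or tends to infinity. If $\nu$ is bounded, or if $s\ge q-1$, use the lower bound in theorem 6.3. Otherwise use theorem 7.4. $\square$

**Remark 7.6.** For $s\ge1$, theorem 6.3 shows that the best possible critical size is $\ln d$. The argmin estimator attains it if and only if $s\ge q-1$. For monotone densities of degree 3, for example, it needs $\nu\gg d$, where $\nu\gg\ln d$ would suffice.

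## 8. Implementation: finitely many constraints

In their computations, Dong and Wets enforce nonnegativity at a finite number of points. Let's see how much of the saving survives when these points are drawn at random.

Let $\eta^1,\dots,\eta^J$ be iid uniform on $\Xi$, independent of the sample. Set
$$S_J=\Big\{h\in H_q\ \Big|\ \int h=1,\ h(\eta^j)\ge0\text{ for }j=1,\dots,J\Big\},\qquad N_J=d^q/\ln J,$$
and let $\hat h_J$ minimize $-E^\nu\ln h$ over $S_J$.

**Theorem 8.1** (discretization). *Fix $q\ge3$, and let $d\to\infty$ with $d^{4q}\le J\le e^d$. With probability tending to 1, the estimator $\hat h_J$ exists. Moreover:*

(a) *if $\nu/N_J\to\infty$, then $|\hat h_J-h^0|_1\to0$ in probability, uniformly over $h^0\in S_q^0$;*

(b) *if $\nu/N_J\to L\in(0,\infty)$ and $h^0=h^*$, then there exists $\epsilon>0$ such that*
$$\liminf P\big(|\hat h_J-h^*|_1>\epsilon\big)\ge1/2.$$

**Proof.** Let $\mathcal G$ be the event that
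$$\Big|\frac1J\sum_jh_-(\eta^j)-\int h_-\Big|\le J^{-1/4}|h|_2,\qquad\forall h\in H_q.$$
By the three facts in §4, the expected supremum of the left side over the unit ball is at most $C(d^q/J)^{1/2}\le CJ^{-3/8}$. Thus $P(\mathcal G)\to1$.

On $\mathcal G$, any $h\in S_J$ satisfies $\int h_-\le CJ^{-1/4}(1+2\int h_-)$, by (4.1). For large $d$, this gives
$$\int h_-\le CJ^{-1/4},\qquad|h|_2\le C.$$
So $S_J$ is compact, and $\hat h_J$ exists.

Let $\omega(\xi_1)$ be a bounded probability density on $[0,1]$, and put $\tilde h=\int h\,\omega\,d\xi_1$. Let $h^\bullet$ consist of the terms of $h^\circ$ that don't involve $x_1$. Then $\tilde h^\circ=h^\bullet$. Also, $h\mapsto h-h^\bullet$ is an orthogonal projection onto a space of dimension at most $Cd^{q-1}\le CN_J$.

Apply lemma 5.1 in the variables $\xi_2,\dots,\xi_d$, with $\lambda=\frac12\ln J$. This is allowed for large $d$, in both (a) and (b). For $h\in S_J$,
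$$0\le\frac1J\sum_j(h\omega w_\pm)(\eta^j)\le\int\tilde hw_\pm+\Delta|h|_2.$$
Here $\Delta^2$ is the sum of the squared errors made by the points $\eta^j$ in integrating the functions $\varphi\omega w_\pm$, as $\varphi$ runs over the orthonormal cosine basis of $H_q$. Since $|\varphi|\le2^{q/2}$,
$$E\Delta^2\le C|\omega|_\infty^2\,d^qe^\lambda/J\le C|\omega|_\infty^2J^{-1/4}.$$
Consequently, on $\mathcal G$,
$$\Big|\frac1\nu\sum_i\varepsilon_ih^\bullet(\zeta^i)\Big|\le C(N_J/\nu)^{1/2}\big(Z|\tilde h|_2+\Delta\big),\qquad\forall h\in S_J.\tag{8.1}$$

For (a), take $\omega=1$. Then (8.1) and the bound for subspaces give $E[1_{\mathcal G}R(S_J)]\le C(N_J/\nu)^{1/2}$. Now apply lemma 6.1, conditionally on the $\eta^j$.

For (b), let $C_L$ denote constants that depend on $q$ and $L$. For $0<\epsilon<1$, let
$$T=\{h\in S_J\mid|h-h^*|_1\le\epsilon\},$$
and take $\omega$ uniform on $[1-\sqrt\epsilon,1]$. On $T$, one has $|h-h^*|_2\le C\epsilon$ and $|\tilde h|_2\le C\sqrt\epsilon$.

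The sample has uniform coordinates $\xi_2,\dots,\xi_d$, so (8.1) holds with the $\xi^i$ in place of the $\zeta^i$. The bound for subspaces applies to $h-h^*-h^\bullet$, because $h^*$ is bounded. By symmetrization and contraction,
$$E\Big[1_{\mathcal G}\sup_{h\in T}E^\nu|h-h^*|\Big]\le C_L\sqrt\epsilon+o(1).$$
Thus, outside an event of probability $C_L\epsilon^{1/4}+o(1)$, every $h\in T$ satisfies $E^\nu|h-h^*|\le\epsilon^{1/4}$. Since $P(h^*(\xi^1)<\epsilon^{1/16})\le\epsilon^{1/16}$, it follows, with the same bound on the exceptional probability, that every $h\in T$ satisfies
$$h\le(1+\epsilon^{1/16})h^*,\quad\text{except at a fraction }3\epsilon^{1/16}\text{ of the sample points.}\tag{8.2}$$

Next, apply lemma 7.1(a) with $r=0$ and $\lambda=\ln J/(4q)$. Its bound is at most $2e^{(C_L-A)\lambda}$. Use it at each $\eta^j$. Use it also at each $\xi^i$, conditionally on that point, after removing the nonnegative $i$th term from $F$. There are at most $2J$ points in all. So, for a large constant $A$ and with probability tending to 1, the function $g=1+F/A$ belongs to $S_J$ and is nonnegative at every sample point. Optimality then gives $E^\nu(g/\hat h_J)\le1$.

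On the other hand, $\nu/d^q\to0$. By lemma 7.1(b), $g\ge1+2^{-q-1}/A$, except at a fraction of the sample points that tends to 0 in probability. If $\epsilon$ is small and $\hat h_J\in T$, then (8.2) and lemma 7.3 contradict optimality. Hence
$$\limsup P(\hat h_J\in T)\le C_L\epsilon^{1/4},$$
which is below $1/2$ for small $\epsilon$. $\square$

In the range of the theorem, $J$ random constraints save a factor of $\ln J$. Polynomially many save only $\ln d$, and the full factor $d$ of corollary 7.5 is reached with exponentially many.

Some questions remain. The exponents in theorems 6.2 and 6.3 aren't claimed to be sharp, and the constants haven't been tracked as functions of $q$. Theorem 8.1(b) covers neither smaller orders of $\nu$ nor constraint points that are chosen adaptively.

## A. Appendix

We prove lemma 5.1, first on a discrete cube and then on $\Xi$.

Let $Q=(\{-1,1\}^d)^q$, with the uniform measure. Write its points as $y=(y_1,\dots,y_q)$, each block $y_l$ having $d$ entries. Let $\Pi_m$ be the orthogonal projection onto the polynomials of degree at most $m$ on $Q$.

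**Lemma A.1.** *Let $q\ge3$ and $0<\lambda\le\min(d,\nu)$. Let $\sigma^1,\dots,\sigma^\nu$ be iid uniform on $Q$, and put*
$$T(y)=\sum_i\prod_l\langle y_l,\sigma_l^i\rangle.$$
*There are a number $\alpha'\ge c(\lambda/\nu d^q)^{1/2}$ and nonnegative functions $W_\pm$ on $Q$, depending on the $\sigma^i$, such that*
$$\Pi_qW_\pm=1\pm\alpha'T+\rho_\pm,\qquad E|\rho_\pm|_2^2\le C,\qquad E|W_\pm|_2^2\le e^\lambda.$$

**Proof.** For a constant $\beta\in(0,1]$ to be chosen, set $t=\beta\sqrt{\lambda/\nu}\le1$ and
$$f_i(y)=\prod_l\sin\big(\langle y_l,\sigma_l^i\rangle/\sqrt d\big),\qquad W_\pm=\prod_i(1\pm tf_i)\ge0.$$
For fixed $y$, the $f_i(y)$ are independent, centered and bounded by 1. Hence $E|W_\pm|_2^2\le(1+t^2)^\nu\le e^\lambda$.

Each sine is an odd function of its block. Its linear part is $b\langle y_l,\sigma_l^i\rangle$, where
$$b=\sin(d^{-1/2})\cos^{d-1}(d^{-1/2})\ge cd^{-1/2}.$$
Therefore $\Pi_q\sum_if_i=b^qT$, and we take $\alpha'=tb^q$.

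Expand the product as
$$W_\pm=1\pm t\sum_if_i+V_2\pm V_3.$$
Here $V_2$ collects the products of an even number $r\ge2$ of the $tf_i$, and $V_3$ collects the products of an odd number $r\ge3$. We have to bound $\Pi_qV_2$ and $\Pi_qV_3$.

Let $y$ be uniform, and let $y'$ be a copy whose entries have correlation $\theta=d^{-1/2}$ with those of $y$, independently. For any function $V$, the Fourier expansion gives [14, §2.4]
$$|\Pi_mV|_2^2\le\theta^{-m}E[V(y)V(y')].\tag{A.1}$$

Put $u_l=\langle y_l,y_l'\rangle/d$ and $\mu=\cos(2/\sqrt d)$. Averaging over $\sigma^i$ gives
$$\kappa(y,y'):=E_\sigma[f_i(y)f_i(y')]=\prod_l\tfrac12\big(\mu^{d(1-u_l)/2}-\mu^{d(1+u_l)/2}\big).$$
Since $|\mu|\le1$ and $1-\mu\le2/d$, it follows that $|\kappa|\le\prod_l|u_l|$. The $u_l$ are independent, and each is an average of $d$ independent signs with mean $d^{-1/2}$. Hoeffding's inequality therefore gives
$$E|\kappa|^r\le\min(1,Cr/d)^{rq/2}.$$

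Products over different sets of indices $i$ are orthogonal with respect to $\sigma$. So, for $k=2,3$,
$$\begin{aligned}E[V_k(y)V_k(y')]&\le\sum_{r\ge k}\binom\nu rt^{2r}E|\kappa|^r\le\sum_{r\ge k}\Big(\frac{e\beta^2d}r\Big)^r\min(1,Cr/d)^{rq/2}\\&\le\sum_{r\ge k}(Ce\beta^2)^r\,(Cr/d)^{k(q-2)/2}\le Cd^{-k(q-2)/2},\end{aligned}$$
provided that $\beta$ is small enough.

The function $V_2$ is even, so $\Pi_qV_2=\Pi_{2\lfloor q/2\rfloor}V_2$. Now (A.1) yields
$$E|\Pi_qV_2|_2^2\le Cd^{\lfloor q/2\rfloor-(q-2)},\qquad E|\Pi_qV_3|_2^2\le Cd^{\,3-q}.$$
Both exponents are nonpositive for $q\ge3$. $\square$

**Proof of lemma 5.1.** Give each coordinate $j$ an independent uniform color $\chi(j)\in\{1,\dots,q\}$. Attach to a point $\xi$ a random point $y\in Q$ as follows. The $j$th entry of block $\chi(j)$ is a sign with mean $x_j$, all the other entries are uniform signs, and the entries are conditionally independent. If $\xi$ is uniform, then so is $y$, whatever the coloring.

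Generate $\sigma^i$ from $\zeta^i$ in this way, with the same coloring for all $i$, and then multiply its first block by $\varepsilon_i$. Given $\chi$, the $\sigma^i$ are iid uniform on $Q$. Let $W_\pm$ be as in lemma A.1. Define $w_\pm(\xi)$ as the average of $W_\pm(y)$ over the coloring and all the auxiliary signs, with $\xi$ and the $(\zeta^i,\varepsilon_i)$ held fixed. Then $w_\pm\ge0$, and $E|w_\pm|_2^2\le e^\lambda$ by Jensen's inequality.

For $h\in H_q$ and uniform $\xi$, let $p(y)=E[h(\xi)\mid y,\chi]$, so that $|p|_2\le|h|_2$. Under this conditional expectation, an even power of $x_j$ becomes a constant. An odd power becomes a multiple of the sign attached to $x_j$, and for $x_j$ itself the multiple is $1/2$. Thus $p$ has degree at most $q$, and its part of degree $q$ is $2^{-q}h^\circ$ evaluated at these signs.

It follows that
$$\langle p,W_\pm\rangle=\int h\pm\alpha'\langle p,T\rangle+\langle p,\rho_\pm\rangle.$$
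The inner product $\langle p,T\rangle$ selects the monomials whose $q$ indices have different colors, evaluates them at the $\sigma^i$, and sums over $i$. A given monomial is selected with probability $q!/q^q$. So averaging over the coloring and the auxiliary signs turns $\langle p,T\rangle$ into
$$2^{-q}\,\frac{q!}{q^q}\sum_i\varepsilon_ih^\circ(\zeta^i),$$
and it turns $\langle p,W_\pm\rangle$ into $\int hw_\pm$. The lemma follows with
$$\alpha=2^{-q}\,q!\,q^{-q}\,\alpha',\qquad Z=1+E\big[\,|\rho_+|_2+|\rho_-|_2\ \big|\ (\zeta^i,\varepsilon_i)_{i\le\nu}\big].\qquad\square$$
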